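# Jamming in Quadratic Model Predictive Control: An $n^{1/4}$ Lower Bound on the Constraint Horizon for $n$ Speed-Limited Discs in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many predicted steps must be collision-free for Model Predictive Control (MPC) to bring a swarm to its goals. The robots are $n$ discs of unit diameter in the empty plane, moving at most $1/8$ per step. The stage cost is the sum of squared distances to the goals plus an input penalty, and all problems are solved centrally to global optimality. For single integrators whose collision and speed constraints are dropped on the tail of the prediction, we prove that the worst-case constraint horizon grows at least like $n^{1/4}$. This holds for every tail length and every fixed spacing of the goals. Below the threshold, there is an open set of tightly packed initial states from which, at all times, at least half of the robots are at distance $\sqrt n$ or more from their goals. A deadlock at the same threshold exists for fully constrained MPC without terminal ingredients, for any speed-limited dynamics that can rest at no input cost. Conversely, for single integrators with goals at least eight diameters apart, a constraint horizon of order $n$ is stabilizing, whatever the travel distances.

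## I. Introduction

Model Predictive Control (MPC) without terminal ingredients is stabilizing if its horizon is long enough in relation to a cost controllability bound [1], [2], [3]. The resulting horizon estimates are tight over abstract classes of systems [2]. They do not tell whether a particular application really needs a long horizon.

Collision avoidance is a natural test. Safety filters based on Control Barrier Functions (CBFs) [4] can leave robots in deadlock [5], and prediction is a common remedy [6]. Since collision constraints are expensive, do Nascimento, Wang, Papachristodoulou and Margellos [7], [8] impose a safe invariant set on the first predicted states only and relax it afterwards. Their heterogeneously constrained MPC (HC-MPC) comes with performance certificates under a controllability assumption, whose uniform verification they leave open. Their collision example has two vehicles and is certified along a simulated trajectory. It is therefore not known from their analysis whether a short constraint horizon remains enough as the number of vehicles grows.

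Some evidence points to difficulties. A distributed scheme with horizon 10 does not remove all deadlocks among 64 robots [9]. Windowed path finding on graphs can stall in congested maps, and is made complete in [10] by updating the heuristic. For discs in the empty plane, Demaine et al. [11] show that reconfiguring a dense packing can take $\Omega(n^{1/4})$ times the longest travel distance. That bound concerns completion of the whole task. It does not imply failure of a receding horizon controller, which only needs some progress within each horizon. To our knowledge, no lower bound on the stabilizing horizon that grows with the number of discs was known in the absence of obstacles.

We make three contributions, all for speed-limited discs in the plane with a quadratic position cost. First, we construct arbitrarily well separated goals and a configuration far from them at which no collision-free motion of $cn^{1/4}$ steps is cheaper than standing still, where $c$ depends on the separation. This statement does not involve the dynamics. Second, we show that single-integrator HC-MPC with such a constraint horizon and an unconstrained tail of any length fails on an open set of initial states. The failure is thus not a symmetry that a small perturbation removes. Third, for the same scheme and goal spacing at least eight, we give an explicit stabilizing horizon and an a priori performance certificate. This horizon is linear in $n$ and independent of the travel distances, so the growth is caused by the number of robots.

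The lower bound uses several known ideas. Its local estimate refines the truncated Voronoi cell proof of Thue's packing theorem, see [12], and Voronoi areas also appear in [11]. Lattice charts of nearly perfect crystals are familiar from crystallization proofs [13]. Balancing desired motion against a pressure is standard in congested crowd models [14].

Section II states the problem and Section III gives a descent inequality. Sections IV and V contain the upper and lower bounds, and Section VI concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

Consider $n$ robots with positions $x^i\in\mathbb R^2$ and dynamics
$$x^i_{k+1}=x^i_k+u^i_k,\qquad i=1,\dots,n. \tag{1}$$
The safe set
$$\mathcal X_1=\{x\in\mathbb R^{2n}: |x^i-x^j|\ge1\ \text{for all } i\ne j\}$$
is control invariant, since the robots can stand still. Given goals $g^i$ and $\rho>0$, let
$$E(x)=\sum_i|x^i-g^i|^2,\qquad l(x,u)=E(x)+\rho|u|^2 .$$

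**Assumption 1 (Speed and spacing).** The speed limit satisfies $0<v\le1/8$. The goals are *$s$-separated* for some $s\ge1$, meaning that $|g^i-g^j|\ge s$ for $i\neq j$.

HC-MPC minimizes the sum of $N$ stage costs. The first $m<N$ predicted steps must end in $\mathcal X_1$ and satisfy $|u^i|\le v$, and the other steps are unconstrained. We call $m$ the *constraint horizon*. In the notation of [8], $m=N-\tilde N+1$.

The unconstrained tail of $r=N-m$ stages has optimal cost $p_rE$, where
$$p_1=1,\qquad p_{r+1}=1+\frac{\rho p_r}{\rho+p_r}.$$
Thus $1\le p_r\le1+\rho$, and HC-MPC is the case $p=p_r$ of
$$
\begin{aligned}
V(x)=\min\ &\sum_{t=0}^{m-1}l(y_t,u_t)+pE(y_m)\\
\text{subject to } &y_0=x,\quad y_{t+1}=y_t+u_t\in\mathcal X_1,\quad |u_t^i|\le v .
\end{aligned}\tag{2}
$$
We allow any $p\ge1$. The minimum is attained by compactness. The closed loop applies the first input of any global minimizer, and its total cost from $x_0$ is $J_\infty(x_0)$. For $m=1$, (2) is the minimum-norm safety filter of a linear feedback.

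**Remark 1.** To write this scheme in the form of [8], append the previous input to the state and split the input penalty between the two. The speed limit is then a state constraint that is dropped on the tail, as the velocity bounds are in both a posteriori examples of [8]. The input set and the tail constraint set are taken large enough to be inactive.

We ask how large $m$ must be for the closed loop to converge to $g$ from every state in $\mathcal X_1$, for all $s$-separated goals.

## III. Closed-Loop Descent Inequality

The usual shifted candidate can be completed by inserting a waiting step at its cheapest state. A similar insertion is used in economic MPC [15].

**Lemma 1.** Let $H=m+p$. Then $E\le V\le HE$ on $\mathcal X_1$, and along the closed loop
$$V(x_{k+1})\le V(x_k)-\rho|u_k|^2-\Big(E(x_k)-\frac{V(x_k)}H\Big). \tag{3}$$

In particular, $V$ never increases. Since $HE(x)$ is the cost of standing still, the question is whether some plan does better.

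## IV. Constraint Horizon Upper Bound

The swarm can open a straight corridor, let one robot travel along it, and close it again. A horizon of order $n$ repays this effort.

**Theorem 1.** Let Assumption 1 hold with $s\ge8$, and let $m\ge160(1+\rho)n/v$. Then, for every $p\ge1$, the goal $g$ is asymptotically stable on all of $\mathcal X_1$, and
$$\alpha J_\infty(x_0)\le V(x_0),\qquad \alpha=\frac{v}{6\max\{1,V(x_0)\}} .$$

## V. Constraint Horizon Lower Bound

### A. Main results

A *path* is a finite sequence in $\mathcal X_1$ along which each robot moves at most $1/8$ per step. A configuration is *stranded* if at least $n/2$ robots are at distance at least $\sqrt n$ from their goals.

**Theorem 2.** For every $s\ge1$ there are $\kappa_s>0$ and $n_s$ with the following property. For each $n\ge n_s$ there are $s$-separated goals and a stranded $x^\star\in\mathcal X_1$ such that
$$\sum_{t=1}^m w_t\big(E(y_t)-E(x^\star)\big)\ge0 \tag{4}$$
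for every path $x^\star,y_1,\dots,y_m$ and all weights $w_t\ge1$ with $\sum_t w_t\le\kappa_sn^{1/4}$.

**Corollary 1.** Replace (1) by any discrete-time model whose state includes the planar positions, and suppose that:

- every configuration in $\mathcal X_1$ has an admissible rest state;
- the constraints force predicted positions to form a path;
- the stage cost is $E+l_0$ with $l_0\ge0$, and at a rest state $l_0$ vanishes exactly for the inputs that keep the system there.

Take the goals of Theorem 2 and impose the constraints on a whole horizon $N\le\kappa_sn^{1/4}$, without terminal ingredients. Then MPC started at rest in $x^\star$ never moves.

Indeed, by (4) resting is optimal and every optimal plan has $l_0=0$ throughout. The corollary covers speed-limited double integrators, and it allows additional CBF constraints.

For HC-MPC, the failure occurs on an open set.

**Theorem 3.** For $n\ge n_s$ and the goals of Theorem 2, there is a nonempty set $\mathcal O\subset\mathcal X_1$, open in $\mathbb R^{2n}$, with the following property. If $v\le1/8$ and $m+p\le\kappa_sn^{1/4}$, then every closed-loop trajectory of (2) starting in $\mathcal O$ is stranded at all times. In particular, $J_\infty=\infty$ on $\mathcal O$, and global convergence of HC-MPC for all $s$-separated goals requires
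$$m>\kappa_sn^{1/4}-1-\rho,$$
whatever the prediction horizon $N$.

The construction is a round crystal of robots, compressed by the attraction of their goals. The difficulty is that separated goals must scatter the robots. We confine the large scattering forces to rigid triples deep in the crystal, where they cancel.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts indicate further dependence.

### B. Defects and rigidity

Identify $\mathbb R^2$ with $\mathbb C$ and put $\tau=e^{\mathrm i\pi/3}$, $\omega=\tau^2$. The triangular lattice $\mathcal L=\mathbb Z+\tau\mathbb Z$ has cell area $a=\sqrt3/2$.

For $y\in\mathcal X_1$, let $\mathcal V_i$ be the part of the Voronoi cell of $y^i$ within distance $1/\sqrt3$ of $y^i$. The *defect* of robot $i$ is $e_i=|\mathcal V_i|-a$. Two robots are *neighbors* if their distance is at most $3/2$. For an ordered triple $T=(i_0,i_1,i_2)$, let
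$$\sigma_T(y)=\min\max_k|y^{i_k}-z_k|,$$
where the minimum is over counterclockwise equilateral triangles $(z_0,z_1,z_2)$ of side one.

**Lemma 2.** There are absolute constants $e_*,C_0>0$ such that, for every $y\in\mathcal X_1$ and every $i$:

(a) $0\le e_i<1$, and some regular hexagon $\mathcal H_i$ of area $a$ centered at $y^i$ satisfies $|\mathcal V_i\triangle\mathcal H_i|\le C_0e_i$.

(b) If $e_i\le e_*$, robot $i$ has exactly six neighbors. They lie within $C_0e_i$ of the six vertices of a regular hexagon of side one centered at $y^i$.

(c) If $T$ contains $i$ and $\sigma_T\le1/4$, then $\sigma_T\le C_0e_i$.

The next lemma shows that robots cannot drift apart while the total defect is small, however long the path is.

**Lemma 3.** There is an absolute constant $0<c_0<\min\{1,1/(8C_0)\}$ with the following property. Let $(y_t)$ be a path, $i\ne j$ and $\Lambda\ge|y_0^i-y_0^j|$. Suppose that at every time the defects of the robots within $10\Lambda$ of robot $i$ sum to at most $c_0$. Then $|y_t^i-y_t^j|\le|y_0^i-y_0^j|+1$ for all $t$.

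### C. Construction of the goals

Let $\bar x^1,\dots,\bar x^n$ be $n$ points of $\mathcal L$ nearest to the origin and let $L=\max_i|\bar x^i|$, so that $n=\pi L^2/a+O(L)$. For $0<\varepsilon\le1/10$, define
$$
\Pi=\varepsilon L^2,\qquad \zeta(z)=\frac{L^2-|z|^2}{\Pi},\qquad
h(\zeta)=\begin{cases}0,&\zeta\le0,\\ \zeta^2/16,&0\le\zeta\le2,\\ (\zeta-1)/4,&\zeta\ge2.\end{cases}
$$
The *pressure* $P$ and the provisional goal map $G$ are
$$P(z)=\Pi\,h(\zeta(z)),\qquad G(z)=z+\nabla P(z)=\big(1-2h'(\zeta(z))\big)z .$$
Since $h$ is convex and $0\le h'\le1/4$, we have $\nabla^2P\succeq-\frac12I$ almost everywhere.

Partition $\mathcal L$ into the triples $(z,z+1,z+\tau)$ with $z\in(1+\tau)\mathcal L$. The *core triples* are those containing a point with $\zeta\ge1$. For large $n$, all their points have $\zeta\ge3/4$. The robots at these points form the *core*. The others form the *shell* and have $0\le\zeta(\bar x^i)<1$.

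**Lemma 4.** If $\varepsilon$ is small in terms of $s$, and $n$ is large in terms of $s$ and $\varepsilon$, there are $s$-separated goals $g^i=G(\bar x^i)+\xi^i$ such that
$$\sum_{i\in\text{shell}}|\xi^i|^2\le C_s\sqrt\varepsilon\,\Pi, \tag{5}$$
and, on every core triple $T=(i_0,i_1,i_2)$,
$$\xi^{i_k}=\omega^{-k}\eta_T,\qquad 2\sqrt n\le|\eta_T|\le3s\sqrt n. \tag{6}$$

The offsets (6) are large, but they do no work under any translation or rotation of the triple.

### D. Cost of leaving the jam

The following weighted form of Thue's theorem charges each defect in proportion to the local pressure. Its error is of order $L$, whereas one unit of defect in the core is charged order $L^2$.

**Lemma 5.** For large $n$ and every $y\in\mathcal X_1$,
$$a\sum_i\big(P(\bar x^i)-P(y^i)\big)\ge\frac12\sum_iP(y^i)\,e_i(y)-C_\varepsilon L. \tag{7}$$

Define the normalized cost and the *disorder* by
$$
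\hat E(y)=\frac{E(y)-E(\bar x)}{\Pi/512},\qquad
\delta(y)=\sum_{i:\,\zeta(y^i)\ge1/4}e_i(y)+\#\{i\in\text{core}:\zeta(y^i)<1/2\}.
$$
A configuration is *disordered* if $\delta>c_0$ and *ordered* otherwise. The *damage* of a path is the sum of $\delta(y_t)$ over its disordered times. A core triple is *intact* if $\sigma_T\le1/8$. Put $\theta=c_0/20$.

**Proposition 1.** For each $s\ge1$ one can fix $\varepsilon$ and $\kappa_s>0$ so that the following holds for large $n$ and $2\le H\le\kappa_sn^{1/4}$. Let a path start with all core triples intact and have damage $B$. Suppose that deleting at most $H$ configurations from its end leaves damage at most $H$. Then every configuration $y$ on the path satisfies
$$\hat E(y)\ge\delta(y)-\theta\,(1+B/H). \tag{8}$$
If $B\le H$, every configuration on the path is stranded.

The exponent can be read from the proof. Breaking a triple costs order $n$. Its members then separate by order $H$ under forces of order $\sqrt n$, and the saving is counted with total weight $H$. This is not worthwhile as long as $H^2\sqrt n$ is small compared with $n$.

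## VI. Conclusion

For speed-limited single-integrator discs in the plane, with quadratic cost and an unconstrained tail, no constraint horizon guarantees convergence for all swarm sizes. For fixed $\rho$, $v\le1/8$ and $s\ge8$, the shortest one lies between orders $n^{1/4}$ and $n$. We have not closed this gap.

The lower bound is asymptotic and its constants are not optimized. The trapped initial states are tightly packed, and we do not show that they are reached from dispersed ones. Three-dimensional swarms, and tails that keep the speed limit while dropping the collision constraints, are not covered.

## Appendix

### A. Descent and Upper Bound Proofs

#### 1) Proof of Lemma 1

The first stage gives $E\le V$, and standing still gives $V\le HE$. Let $x_k,y_1,\dots,y_m$ be the optimal plan and $E_{\min}=\min_{1\le t\le m}E(y_t)$. Delete its first step and wait once at a state attaining $E_{\min}$. This gives
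$$V(x_{k+1})\le V(x_k)-l(x_k,u_k)+E_{\min}.$$
Also, $V(x_k)\ge E(x_k)+(H-1)E_{\min}$ and $E(x_k)\ge V(x_k)/H$. Hence $E_{\min}\le V(x_k)/H$, and (3) follows. ∎

#### 2) Proof of Theorem 1

We show that, on $\mathcal X_1$,
$$E(x)-V(x)/H\ge\tfrac v6\min\{E(x),1\}. \tag{9}$$
Let robot $i$ attain $D=\max_j|x^j-g^j|$.

If $D\le3$, apply $u=\frac v3(g-x)$ and then rest. This is safe because $s\ge8$. Compared with standing still, it saves at least $(H-1-\rho)\frac v3E\ge H\frac v6E$.

Let $D>3$. Call a point *vacant* if it is at distance at least one from all robots other than $i$.

- If $D\le4\sqrt n$, there is a vacant point within $0.9D$ of $g^i$. Otherwise, unit discs around at least $(0.9D)^2$ robots cover this disc. Their goals lie within $1.9D+1$ of $g^i$, so by $8$-separation there are at most $((1.9D+5)/4)^2$ of them. This forces $D<3$. Put $\lambda=1.9D$.
- If $D>4\sqrt n$, take the disc of radius $\sqrt n$ centered at distance $2\sqrt n$ from $x^i$ toward $g^i$. By comparing areas, it contains a vacant point. Put $\lambda=3\sqrt n$.

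In both cases $3\le\lambda\le8\sqrt n$, and the vacant point $z$ is within $\lambda$ of $x^i$. Moving robot $i$ to $z$ lowers $E$ by some $\Gamma\ge D\lambda/10$.

Move every other robot one unit perpendicularly away from the line through $x^i$ and $z$, sending those on the line to a common side. This decreases no distance between robots and no distance to $z$. Move robot $i$ to $z$, return the others, and rest.

The motion takes $M\le2\lambda/v\le16n/v$ steps. Each of its stage costs exceeds $E(x)$ by at most $n(2D+1)+\rho nv^2\le(3+\rho)nD$. Therefore
$$HE(x)-V(x)\ge(H-M)\Gamma-20(3+\rho)n\Gamma/v\ge H\Gamma/2 .$$
Since $\Gamma\ge0.9$, (9) holds.

By (3) and (9), $V$ is a strict Lyapunov function. Moreover $E(x_k)\le V(x_0)$, so $V(x_{k+1})\le V(x_k)-\alpha\,l(x_k,u_k)$. Summation gives the cost bound. ∎

### B. Lower Bound Proofs

#### 1) Proof of Lemma 2

A robot at distance $r_j<2/\sqrt3$ from $y^i$ cuts a cap from the disc of radius $1/\sqrt3$. Its half-angle $\phi_j\in(0,\pi/6]$ satisfies $\cos\phi_j=\sqrt3r_j/2$, and its area is $A(\phi_j)$, where $A(\phi)=(\phi-\sin\phi\cos\phi)/3$.

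The caps have disjoint interiors. Otherwise some point is at distance less than $1/\sqrt3$ from three robots. Two of them subtend an angle at most $2\pi/3$ there, and so are less than one apart. Hence $\sum_j\phi_j\le\pi$.

Put $\bar A=6A(\pi/6)/\pi$. Then $\bar A-A(\phi)/\phi\ge c(\pi/6-\phi)$ and $a=\pi/3-\pi\bar A$. Thus
$$
e_i=\pi\bar A-\sum_jA(\phi_j)\ge c\Big(\pi-\sum_j\phi_j\Big)+c\sum_j\min\{\phi_j,\pi/6-\phi_j\}\ge0 .
$$
Also $e_i\le\pi/3-a<1$.

If $e_i$ is small, this inequality shows that exactly six half-angles exceed $\pi/12$, and that each of them is within $Ce_i$ of $\pi/6$. The corresponding distances are within $Ce_i$ of one. The six disjoint arcs cover all but $Ce_i$ of the circle. So these six robots are within $Ce_i$ of the vertices of a regular hexagon.

Any further robot within $3/2$ of $y^i$ would be within $0.81+Ce_i<1$ of one of the six. This proves (b), and (a) for $e_i\le e_*$.

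In (c), the three robots are mutual neighbors. Their orientation is counterclockwise, since moving the vertices of a unit equilateral triangle by at most $1/4$ cannot make them collinear. If $e_i\le e_*$ and $e_*$ is small, the other two robots are therefore consecutive in the hexagon of (b), which gives (c).

For $e_i>e_*$, both (a) and (c) follow by enlarging $C_0$. ∎

#### 2) Proof of Lemma 3

Take $c_0\le e_*$ sufficiently small and let $R=\lceil2\Lambda\rceil\le3\Lambda$.

*A lattice chart.* By Lemma 2(b), each robot within $10\Lambda$ of robot $i$ is surrounded by exactly six triangles of mutual neighbors, as in $\mathcal L$. At time zero, map the lattice rhombus
$$\{b+b'\tau: b,b'\in\mathbb Z,\ |b|,|b'|\le R\}$$
to robots as follows. Send $0$ to robot $i$ and $1$ to a neighbor. Then extend outward, triangle by triangle, preserving orientation. The extension is consistent because six triangles close up around each robot and the rhombus is simply connected. All robots reached are within $3R\le9\Lambda$ of robot $i$.

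By Lemma 2(b), the complex ratio of two image edges at a robot $j'$ differs from the ratio of the lattice edges by at most $Ce_{j'}$.

The chart is injective. Otherwise, take two points with the same image at minimal graph distance, and join them by a shortest lattice path. Its interior points have distinct images, so their total defect is at most $c_0$. After one common rotation, each image edge is within $Cc_0$ of its lattice edge. The endpoints of a shortest lattice path with $K$ edges are at least $aK$ apart. Their images are thus at least $(a-Cc_0)K>0$ apart, a contradiction.

The chart contains robot $j$. Indeed, starting from $i$, as long as the distance to $j$ exceeds $3/2$, Lemma 2(b) provides a neighbor that is closer to $j$ by at least $1/2$. So $j$ is reached in at most $2\Lambda\le R$ edges.

*Persistence.* One time step later, each chart edge has length at most $1+Cc_0+1/4\le3/2$, and no triangle has changed orientation. The same robots are still within $9\Lambda$ of robot $i$, so Lemma 2(b) applies again. By induction, the same chart is valid at all times.

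*Rigidity.* Fix a time and let $z(b,b')$ be the position of the robot at the chart point $b+b'\tau$. Some column $b=b_0$ and some row $b'=b_0'$ each have total defect at most $c_0/(2R+1)$. There is then a unit complex number $u$ such that all edges of this row are within $Cc_0/R$ of $u$, and all edges of this column are within $Cc_0/R$ of $\tau u$.

The mixed second difference of $z$ on an elementary rhombus is at most $C$ times the sum of the defects at its vertices. Summing these differences and using injectivity gives
$$
\begin{aligned}
z(b,b')&=z(b,b_0')+z(b_0,b')-z(b_0,b_0')+O(c_0)\\
&=z(b_0,b_0')+u\big((b-b_0)+(b'-b_0')\tau\big)+O(c_0).
\end{aligned}
$$
At every time, $|y^i_t-y^j_t|$ is therefore within $Cc_0\le1/2$ of the same lattice distance. ∎

#### 3) Proof of Lemma 4

In the shell, $|G(z)|=(1-\zeta/4)|z|$ has radial derivative at least $1/(4\varepsilon)$. Together with $\nabla^2P\succeq-\frac12I$, this gives for shell points
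$$|G(z)-G(z')|\ge\max\Big\{\frac{|z-z'|}2,\ \frac{\big||z|-|z'|\big|}{4\varepsilon}\Big\}. \tag{10}$$

Call a shell point $z$ *crowded* if $|G(z)-G(z')|<s$ for another shell point $z'$. By (10), the lattice vector $b=z'-z$ then satisfies
$$1\le|b|<2s,\qquad \big|2\langle z,b\rangle+|b|^2\big|<8\varepsilon sL .$$
Thus $z$ lies in one of $O(s^2)$ strips of width at most $8\varepsilon sL$ passing within $s$ of the origin. The shell lies in an annulus of thickness at most $\varepsilon L$. For small $\varepsilon$ and large $n$, there are therefore at most $C_s\varepsilon^2L^2$ crowded points.

Set $\xi=0$ at the other shell points. Their goals are $s$-separated. Treat the crowded points one at a time, choosing $|\xi|\le R:=\varepsilon^{-1/4}$, where $R\ge s$ for small $\varepsilon$.

A goal already placed for $z'$ can obstruct $z$ only if $|G(z)-G(z')|\le3R$. By (10), this requires $|z-z'|\le6R$ and $\big||z|-|z'|\big|\le12\varepsilon R\le1$. For large $n$, at most $CR$ lattice points qualify. They exclude an area at most $CRs^2$, which is less than $\pi R^2$ for small $\varepsilon$. So a choice exists, and
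$$\sum_{\text{shell}}|\xi^i|^2\le C_s\varepsilon^2L^2R^2=C_s\sqrt\varepsilon\,\Pi .$$

Now treat the core triples one at a time. Earlier goals exclude an area at most $3n\pi s^2$ of values of $\eta_T$. The annulus in (6) has the larger area $(9s^2-4)n\pi$, so a choice exists. The three goals of one triple are pairwise at distance at least
$$2\sqrt{3n}-C_\varepsilon, \tag{11}$$
which exceeds $s$ for large $n$. ∎

#### 4) Proof of Lemma 5

The function $P\ge0$ has a Lipschitz gradient, with constant $K=C/\varepsilon$. Hence $|\nabla P|^2\le2KP$. Away from the circles $\zeta=0$ and $\zeta=2$, its third derivatives are $O_\varepsilon(1/L)$.

Let $\mathcal H$ be a regular hexagon of area $a$ centered at zero, and put
$$Q=P-\Big(\frac1{4a}\int_{\mathcal H}|z|^2\,dz\Big)\operatorname{tr}\nabla^2P .$$
The first moments of $\mathcal H$ vanish and its second moments are isotropic. By Taylor's formula, the integral of $Q$ over any congruent hexagon centered at $z$ is $aP(z)+O_\varepsilon(1/L)$, unless the hexagon meets one of the two circles. In that case the error is $O_\varepsilon(1)$. Outside the disc $|z|\le L$ there is no error.

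A $1$-separated set has $O(L^2)$ points in the disc and $O(L)$ points within distance one of the circles. The hexagonal cells of $\mathcal L$ tile the plane. Consequently,
$$a\sum_iP(\bar x^i)=\int Q+O_\varepsilon(L),\qquad a\sum_iP(y^i)=\sum_i\int_{\mathcal H_i}Q+O_\varepsilon(L). \tag{12}$$

Inside the disc, $P(z)\ge\min\{(L-|z|)^2/(16\varepsilon),\Pi/4\}$. So $Q\ge-CK$ everywhere, and $Q\ge0$ except within distance $C_\varepsilon$ of the circle $|z|=L$. Since the cells $\mathcal V_i$ have disjoint interiors,
$$\sum_i\int_{\mathcal V_i}Q\le\int Q+O_\varepsilon(L). \tag{13}$$

By Lemma 2(a),
$$\int_{\mathcal V_i}Q-\int_{\mathcal H_i}Q\ge P(y^i)e_i-Ce_i\big(\sqrt{KP(y^i)}+K\big).$$
The right side is at least $\frac12P(y^i)e_i$ unless $P(y^i)\le CK$. Among these exceptional robots, those with $|y^i|>L+1$ contribute zero to both integrals. The rest are within $C_\varepsilon$ of the circle $|z|=L$, so there are $O_\varepsilon(L)$ of them, each causing an error $O_\varepsilon(1)$. Summing and using (12) and (13) gives (7). ∎

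#### 5) Proof of Proposition 1

*One configuration.* Let $y\in\mathcal X_1$ and $d^i=y^i-\bar x^i$. With $\zeta_i=\zeta(\bar x^i)$ and $\zeta_i'=\zeta(y^i)$, put
$$\beta_i=h(\zeta_i')-h(\zeta_i)-h'(\zeta_i)(\zeta_i'-\zeta_i)\ge0 .$$
Direct calculation gives
$$P(y^i)-P(\bar x^i)-\langle\nabla P(\bar x^i),d^i\rangle=\Pi\beta_i-h'(\zeta_i)|d^i|^2 .$$
Since $g^i-\bar x^i=\nabla P(\bar x^i)+\xi^i$ and $h'\le1/4$, it follows that
$$E(y)-E(\bar x)\ge\sum_i\Big[2\big(P(\bar x^i)-P(y^i)\big)+2\Pi\beta_i+\tfrac12|d^i|^2-2\langle\xi^i,d^i\rangle\Big]. \tag{14}$$

We have $P\ge\Pi/256$ where $\zeta\ge1/4$. We also have $\beta_i\ge1/256$ when $\zeta_i\ge3/4$ and $\zeta_i'<1/2$. By Lemma 5, the first two terms in (14) sum to at least $\Pi\delta(y)/256-C_\varepsilon L$.

For a shell robot, the last two terms are at least $-2|\xi^i|^2$. For a core triple, put $q_T(y)=\sum_k\omega^ky^{i_k}$. This vanishes on counterclockwise equilateral triangles, so
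$$\sum_k\langle\xi^{i_k},d^{i_k}\rangle=\operatorname{Re}\big(\overline{\eta_T}\,q_T(y)\big),\qquad |q_T(y)|\le\min\{3\sigma_T(y),\,2\operatorname{diam}_T(y)\},$$
where $\operatorname{diam}_T$ is the longest side of the triple. Using (5) and (6),
$$E(y)-E(\bar x)\ge\frac{\Pi\,\delta(y)}{256}-6s\sqrt n\sum_T|q_T(y)|-C_s\sqrt\varepsilon\,\Pi-C_\varepsilon L .$$

Because $e_i<1$, the defects of the core robots sum to at most $\delta(y)$. By Lemma 2(c), intact triples contribute at most $3C_0\delta(y)$ to $\sum_T|q_T|$. Fix $\varepsilon$ small in terms of $s$, and then take $n$ large. Since $\sqrt n=O(L)$ and $\Pi=\varepsilon L^2$, we obtain
$$\hat E(y)\ge\delta(y)-\theta-\frac{C_s}{L}\sum_{T\text{ not intact}}\operatorname{diam}_T(y). \tag{15}$$

*Number of broken triples.* Along a path, $\sigma_T$ changes by at most $1/8$ per step. When $T$ first ceases to be intact, $1/8<\sigma_T\le1/4$. By Lemma 2(c), its robots then have defects larger than $c_0$. That time is disordered, and $T$ contributes more than $c_0$ to the damage. Hence at most $B/c_0$ triples ever cease to be intact.

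*Their diameters.* Put $\Lambda=3+2H/c_0$. At an ordered time, all core robots lie in $\{\zeta\ge1/2\}$. Their distance from $\{\zeta<1/4\}$ is at least $\varepsilon L/8$, which exceeds $10\Lambda$ for large $n$. By Lemma 3, a side of a core triple that has length at most $\Lambda$ grows by at most one during any interval of ordered times. In any single step it grows by at most $1/4$.

The part of the path before the deleted end has at most $H/c_0$ disordered times. It therefore consists of at most $H/c_0+1$ ordered intervals and at most $2H/c_0$ other steps. At most $H$ further steps follow. By induction along the path, every side has length at most
$$\frac54+\Big(\frac H{c_0}+1\Big)+\frac H{2c_0}+\frac H4\le\Lambda .$$

The last term in (15) is thus at most $C_sHB/L$. Since $H^2\le\kappa_s^2\sqrt n$, this is at most $\theta B/H$ for small $\kappa_s$. This proves (8).

*Stranding.* An intact triple has sides at most $5/4$. By (11), at most one of its robots is within $\sqrt n$ of its goal. The core has at least $(0.9-o(1))n$ robots. If $B\le H$, only $o(n)$ triples are not intact, so the configuration is stranded. ∎

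#### 6) Proof of Theorem 2

Take the goals above and $H=\kappa_sn^{1/4}$. Let $b(y)$ be the infimum of the damage over paths from $\bar x$ to $y$. Define
$$\mathcal A=\{y\in\mathcal X_1:\hat E(y)\le0,\ b(y)\le H/2\},\qquad \Phi(y)=H\hat E(y)+\tfrac12b(y).$$
Since $\delta(\bar x)=0$, we have $\bar x\in\mathcal A$ and $\Phi(\bar x)=0$. By Proposition 1, every $y\in\mathcal A$ is stranded and satisfies $\hat E(y)\ge-2\theta$.

We first show that $\Phi$ attains its minimum on the bounded set $\mathcal A$. Let $y_\nu\to y$ with $y_\nu\in\mathcal A$. For large $\nu$, we can append $y$ to a path that ends at $y_\nu$ and has damage at most $H$. Then (8) gives
$$0\ge\hat E(y)\ge\delta(y)-\theta\big(2+\delta(y)/H\big).$$
So $\delta(y)\le3\theta<c_0$, and appending $y$ adds no damage. Thus $b(y)\le b(y_\nu)$ for large $\nu$. Hence $\mathcal A$ is closed and $\Phi$ is lower semicontinuous on it.

Let $x^\star$ be a minimizer. From $\Phi(x^\star)\le0$ we get $b(x^\star)\le4\theta H$.

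Suppose that (4) fails, and let $B_1$ be the damage of $y_1,\dots,y_m$. Append these $m\le H$ configurations to a path from $\bar x$ to $x^\star$ of damage $B_0\le5\theta H$. By (8),
$$0>\sum_tw_t\hat E(y_t)\ge B_1-\theta(H+B_0+B_1).$$
Hence $B_1\le2\theta H$ and $B_0+B_1\le H/2$. At disordered times, (8) now gives
$$\hat E(y_t)-\hat E(x^\star)\ge\delta(y_t)-2\theta\ge\delta(y_t)/2 .$$

Let $y'$ minimize $\hat E$ among $y_1,\dots,y_m$, and put $\Gamma=\hat E(x^\star)-\hat E(y')>0$. The failure of (4) implies $B_1/2-H\Gamma<0$. But $b(y')\le b(x^\star)+B_1$, so $y'\in\mathcal A$ and
$$\Phi(y')\le\Phi(x^\star)-H\Gamma+B_1/2<\Phi(x^\star).$$
This contradicts the choice of $x^\star$. ∎

#### 7) Proof of Theorem 3

Let $\mathcal O$ consist of the configurations in which all pairwise distances exceed one, $\hat E<\theta$, and $\sigma_T<1/8$ for every core triple. This set is open and contains $(1+t)\bar x$ for small $t>0$.

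Let $x_0\in\mathcal O$, $H=m+p$ and $\hat V=512(V-HE(\bar x))/\Pi$. By Lemma 1, $\hat V(x_k)$ is nonincreasing and at most $\theta H$. Let $B_k$ be the damage of $x_0,\dots,x_{k-1}$, with $B_0=0$. We prove by induction that $B_k\le H$.

Assume this for some $k$. At each disordered time $j<k$, (8) gives $\hat E(x_j)\ge\delta(x_j)-2\theta$. By (3), $\hat V$ then decreases by at least $\delta(x_j)-3\theta\ge\delta(x_j)/2$. Therefore
$$\hat V(x_k)\le\theta H-B_k/2. \tag{16}$$

Let $B'$ be the damage of the optimal plan $x_k,y_1,\dots,y_m$, and append its $m+1\le H$ configurations to the past trajectory. Their weights in (2) are at least one and sum to $H$. By (8),
$$\hat V(x_k)\ge B'-\theta(H+B_k+B')\ge B'/2-2\theta H. \tag{17}$$

Combining (16) and (17) gives $B_{k+1}\le B_k+B'\le6\theta H\le H$, which completes the induction. By Proposition 1, every $x_k$ is stranded. The bound on $m$ follows from $p_r\le1+\rho$. ∎
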